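\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bits}{\{0,1\}}
\newcommand{\zero}{\mathtt{0}}
\newcommand{\one}{\mathtt{1}}

\title{How Much Recurrent Memory Can a Tool Save?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A one-layer affine state-space model (SSM) needs $B-1$ recurrent bits to
track a worst-case $B$-state automaton. We determine how many it needs when
a tool may return $k$ bits after each $s$-bit input symbol. For fixed
$s,k\geq1$, the answer is
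\[
  \Bigl(1+\frac sk+o(1)\Bigr)\log_2 B .
\]
First, this bound is attained by a non-selective shift register whose tool
is an \emph{echo}, which has no memory and repeats the command it receives.
Second, no causal tool does better, even if it knows the automaton and has
unlimited memory and computing power. With $\varepsilon\log_2B$ fewer bits,
the accuracy on almost every permutation automaton is
$B^{-\Omega(\varepsilon)}$. The memory lower bound extends to every
recurrent architecture whose update rule has at most $B/\log_2^{32}B$
parameter bits. Third, if only a final accept/reject verdict is required,
the best tool with $M\leq B$ states lowers the cost to
$(1+s/k)\log_2(B/M)+o(\log B)$. For binary input and one observation bit per
symbol, tracking therefore costs $(2+o(1))\log_2B$ recurrent bits, and in
recognition each bit of tool memory replaces two recurrent bits. Readouts
are unrestricted throughout, and their size is not charged.
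\end{abstract}

\noindent\textbf{Keywords:} state-space models; tool use; state tracking;
finite automata; memory lower bounds; sliding windows

\section{Introduction}\label{sec:intro}

A tool call gives a recurrent model access to what the tool knows. It also
lets the output of the model's readout influence its next update. The second
effect matters for a state-space model, whose recurrence is affine while its
readout need not be.

\citet{zubic2026tool} prove two contrasting bounds for selective affine
SSMs. With a tape as a tool, $O(\log B)$ recurrent bits simulate any
$B$-state Turing machine over a fixed tape alphabet. With no tool, realizing
a $B$-state transition map can require dimension $B-1$. They attribute the
gap to external memory and machine-specific parameters, and they do not
charge for interaction. Charging for it leads to the following question:
\begin{center}
\emph{How much recurrent memory is needed to follow a $B$-state automaton\\
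when a tool may return $k$ bits per input symbol, and which tool is best?}
\end{center}

The two extremes are simple. For $k=0$ the answer is $B-1$ bits. For
$k\geq\log_2B$ the tool can announce the state, and $\lceil\log_2B\rceil$
bits suffice. For constant $k$, the name of a state takes $(\log_2B)/k$
rounds to arrive, and meanwhile $(s/k)\log_2B$ new input bits have made it
obsolete. We show that the optimal controller pays for the name and for
these input bits, and asymptotically for nothing else.

\paragraph{Our model.}
We use the affine controllers and the memory convention of
\citet{zubic2026tool}, and allow one tool call after each input symbol
(Section~\ref{sec:model}). The tool may be any function of the past. The
controller \emph{tracks} an automaton if it outputs the current state after
every round.

\paragraph{Contributions.}
It is classical that one feedback bit suffices to realize any automaton, and
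a logarithmic memory bound can be extracted from earlier work
(Section~\ref{sec:related}). We determine the leading constant and show that
it cannot be improved by changing the tool (Table~\ref{tab:summary}).
\begin{enumerate}[leftmargin=2em]
\item \textbf{An echo and a sliding window suffice.}
Every $B$-state automaton is tracked without error by a register holding the
last $(1/k+o(1))\log_2B$ inputs and observations
(Theorem~\ref{thm:echo}). Only the readouts depend on the automaton.
\item \textbf{No causal tool does better.}
For almost every permutation automaton, a controller that falls
$\lambda\geq C\log\log B$ bits short of $(1+s/k)\log_2B$ has accuracy
$2^{-\Omega(\lambda)}$ on random inputs, whatever its tool
(Theorem~\ref{thm:lower}). This is the main technical result. Nonlinear and
deep recurrences obey the same memory bound unless their descriptions are
nearly as long as the transition table (Corollary~\ref{cor:any}).
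\item \textbf{The exchange rate for tool memory.}
In language recognition, one bit stored in the tool is worth $1+s/k$
recurrent bits. For tools with between $\log_2^3B$ and $B$ states, we
determine the optimal recurrent memory up to an additive $O(\log\log B)$
(Theorem~\ref{thm:exchange}).
\end{enumerate}

\paragraph{Roadmap.}
Section~\ref{sec:model} gives the model, and Section~\ref{sec:none} treats
the case of no tool. Section~\ref{sec:echo} contains the construction and
Section~\ref{sec:lower} the lower bound, whose combinatorial core is proved
in Appendix~\ref{app:core}. Section~\ref{sec:exchange} treats recognition
with finite-state tools.

\begin{table}[htbp]
\centering
\caption{Worst-case recurrent memory of a one-layer affine controller, in
bits. Here $n=\log_2B$, input symbols have $s$ bits, and observations have
$k$ bits.}\label{tab:summary}
\smallskip
\begin{tabular}{@{}llll@{}}
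\toprule
Tool & Task & Recurrent memory & Where\\
\midrule
none & tracking & $B-1$ & Sec.~\ref{sec:none}\\
echo & tracking & $\leq(1+s/k)\,n+O(\sqrt{n\log n})$ & Sec.~\ref{sec:echo}\\
any causal tool & tracking & $\geq(1+s/k)\,n-O(\log n)$ & Sec.~\ref{sec:lower}\\
$M$ states, $n^3\leq M\leq B$ & recognition & $(1+s/k)\log_2(B/M)\pm O(\log n)$ & Sec.~\ref{sec:exchange}\\
\bottomrule
\end{tabular}
\end{table}

\section{Related Work}\label{sec:related}

\paragraph{State tracking and tools for SSMs.}
\citet{merrill2024} identify state tracking as a weakness of common SSMs.
The worst-case dimension $B-1$ is proved, for encodings with one vector per
state, by \citet{terzic2025} for one layer and by \citet{zubic2026tool} for
any number of triangular layers. \citet{malach2025} and
\citet{zubic2026tool} study what SSMs gain from unbounded external memory.
\citet{zubic2026multi} show that thought tokens interleaved with the input
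make generalized SSMs equivalent to streaming algorithms. Their tokens are
vector-valued, which corresponds to large $k$ here. An echoed command is a
thought token of $k$ bits, so our results also determine the cost of narrow
tokens. \citet{chiang2026} obtains state tracking in practice by feeding the
outputs of a layer back into its recurrence.

\paragraph{Feedback and sliding windows.}
Every sequential machine has a realization with a single binary feedback
loop \citep{friedman1966,brzozowski1967}. The closest quantitative result we
know is due to \citet{crespi2011}. They show that the language of a
$B$-state automaton is a letter-to-letter image of a strictly locally
testable language with one extra bit per symbol and window width about
$2.88\log_2B$. They ask whether another construction gives better
parameters. Their annotation spells out the name of a state in each block,
and the window must span two blocks. For a deterministic automaton it can be
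generated online, which gives about $5.76\log_2B$ recurrent bits in our
model when $s=k=1$. We reduce the width to $(1+o(1))\log_2B$ and the memory
to $(2+o(1))\log_2B$. Their theorem also covers nondeterministic automata,
and ours does not. We know of no earlier lower bound for arbitrary tools
beyond the trivial $\log_2B$.

\paragraph{Techniques.}
The construction uses random binning as in \citet{slepian1973}, an index
into a short decoding list, and a prefix-synchronized code
\citep{gilbert1960}. The lower bound is inspired by cell sampling
\citep{siegel2004,panigrahy2010}, in which a small part of a table answers
too many independent queries. Our queries are paths in one random automaton
and are highly dependent. Most of the proof is spent finding enough paths
that carry new information.

\section{A streaming controller model}\label{sec:model}

Fix $s,k\geq1$. The input alphabet is $\Sigma=\bits^s$, of size
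$\sigma=2^s$, and the observation alphabet is $R=\bits^k$. Logarithms are
binary and $n=\log B$. Implied constants depend only on $s$ and $k$. In
asymptotic statements, $B$ is sufficiently large.

An \emph{automaton} is a map $f:[B]\times\Sigma\to[B]$, extended to words,
with initial state $q_0=1$. On input $x_1x_2\cdots$ its state at time $t$ is
$q_t=f(q_0,x_1\cdots x_t)$. It is a \emph{permutation automaton} if every
$f(\cdot,a)$, $a\in\Sigma$, is a bijection. In a random permutation
automaton these bijections are independent and uniform.

\begin{definition}[Streaming controller]
A \emph{recurrence} is a finite set $H$ with maps $\Phi_{x,y}:H\to H$ for
$(x,y)\in\Sigma\times R$. A \emph{controller} consists of a recurrence, an
initial state $h_0$, and two readouts $\alpha$ and $\rho$. In round $t\geq1$
it reads $x_t$, issues the command $c_t=\alpha(h_{t-1},x_t)$, receives an
observation $y_t\in R$, and sets
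\[
  h_t=\Phi_{x_t,y_t}(h_{t-1}).
\]
It \emph{tracks} $f$ if $\rho(h_t)=q_t$ for all inputs and all $t\geq0$.
\end{definition}

\begin{definition}[Affine controller]
For each $p\geq1$, fix a number format $\mathbb V_p\subset\mathbb R$ with
$0,1\in\mathbb V_p$ and $|\mathbb V_p|\leq2^p$. A controller is
\emph{affine} if $H=\mathbb V_{p_1}\times\cdots\times\mathbb V_{p_d}$ and
\[
  \Phi_{x,y}(h)=A_{x,y}h+\beta_{x,y}
\]
for real matrices $A_{x,y}$ and vectors $\beta_{x,y}$, whenever the right
side lies in $H$. It must lie in $H$ for every update that occurs in a run.
Elsewhere we put $\Phi_{x,y}(h)=h$. The \emph{recurrent memory} is
$b=p_1+\cdots+p_d$ bits.
\end{definition}

Separate affine updates for the input and for the observation compose to a
single update of this form.

\begin{definition}[Tools]
A \emph{causal tool} is any rule that determines $y_t$ from
$x_1,\ldots,x_t$ and $c_1,\ldots,c_t$. It \emph{has $M$ states} if it keeps
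a value $\mu_t\in[M]$, starting from a fixed $\mu_0$, and $(\mu_t,y_t)$ is a
fixed function of $(\mu_{t-1},x_t,c_t)$. The \emph{echo} is the one-state
tool that accepts commands in $R$ and returns $y_t=c_t$.
\end{definition}

\paragraph{Example (a sliding window).}
The \emph{window of length $m$} starts from $h_0=0$ and stores
\[
  h_t=(x_{t-m+1},y_{t-m+1},\ldots,x_t,y_t)\in\bits^{(s+k)m},
\]
with zeros at nonpositive times. It is affine and uses $(s+k)m$ bits. It is
also non-selective: $A_{x,y}$ is one fixed shift matrix, and $\beta_{x,y}$
writes $(x,y)$ into the vacated coordinates.

\paragraph{Resource accounting.}
We charge for the recurrent memory $b$ and the observation width $k$. As in
\citet{zubic2026tool}, the readouts are arbitrary finite tables and are not
charged. The recurrence, the readouts and the tool may all depend on $f$.

\section{Without a tool, memory is linear}\label{sec:none}

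Our model lets many hidden vectors represent the same automaton state. We
first check that this freedom alone saves nothing. The argument adapts the
successor chain used by \citet{zubic2026tool}.

\begin{proposition}\label{prop:none}
Without observations, an affine controller with $B-1$ bits can track any
$B$-state automaton, and some automaton requires $B-1$ bits.
\end{proposition}

\begin{proof}
Encode the states by the origin and the standard basis vectors of
$\mathbb R^{B-1}$. These binary vectors are affinely independent, so every
map between them extends to an affine map.

Conversely, let $f(q,a)=\min\{q+1,B\}$ and feed the controller one symbol
repeatedly. Let $\Psi:\mathbb R^d\to\mathbb R^d$ be the affine update for
this symbol. The affine subspaces $W_i=\Psi^i(\mathbb R^d)$ decrease, and
they are constant from the first time two consecutive ones agree. Hence
$\Psi(W_d)=W_d$, and $\Psi$ is a bijection of $W_d$. The orbit of
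$h_d\in W_d$ is finite, so $h_{d+p}=h_d$ for some $p\geq1$. Then
$q_{d+p}=q_d$, which forces $d\geq B-1$. Finally, $b\geq d$.
\end{proof}

\section{An echo and a sliding window suffice}\label{sec:echo}

\begin{theorem}[Tracking with an echo]\label{thm:echo}
Every $B$-state automaton is tracked, using the echo, by a controller whose
recurrence is a window of length $n/k+O(\sqrt{n\log n})$. Its recurrent
memory is
\[
  \Bigl(1+\frac sk\Bigr)n+O\bigl(\sqrt{n\log n}\bigr).
\]
\end{theorem}

Sending the name of one state after another needs a window twice this long,
because the old name must be kept until the new one is complete. We instead
send short hashes of many successive states. Any $n+1$ bits of consecutive
hashes, together with the inputs between them, leave a short list of
candidates. A few more bits select the true state from the list.

\begin{lemma}[Short lists]\label{lem:list}
Let $f$ be any automaton, and let $g,\ell,u,L$ be positive integers with
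\[
  L\geq 2eB\,2^{-ug}
  \qquad\text{and}\qquad
  L>\log g+n+sg\ell .
\]
There are maps $\phi_i:[B]\to\bits^u$, indexed by $i$ modulo $g$, with the
following property. For all $a\in\mathbb Z_g$,
$w_1,\ldots,w_{g-1}\in\Sigma^\ell$ and $\eta_1,\ldots,\eta_g\in\bits^u$, at
most $L$ states occur as the last term of a sequence $p_1,\ldots,p_g$ with
\[
  p_{i+1}=f(p_i,w_i)\quad(1\leq i<g),
  \qquad
  \phi_{a+i}(p_i)=\eta_i\quad(1\leq i\leq g).
\]
\end{lemma}

\begin{proof}
Choose all values $\phi_i(q)$ independently and uniformly. If the property
fails, then for some $a$ and some words there are $L+1$ starting states
whose sequences have distinct last terms and identical hashes. Since $f$ is
deterministic, sequences with distinct last terms differ at every position.
For a fixed such choice, the $g(L+1)$ hash values are therefore independent,
and the hash sequences coincide with probability $2^{-ugL}$. The failure
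probability is at most
\[
  g\,2^{sg\ell}\binom{B}{L+1}2^{-ugL}
  \leq g\,2^{sg\ell}B\Bigl(\frac{eB}{L\,2^{ug}}\Bigr)^{L}
  \leq g\,2^{sg\ell}B\,2^{-L}<1 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:echo}]
Set
\begin{gather*}
  \ell=\bigl\lceil\sqrt{n\log n}\,\bigr\rceil,\qquad
  v=\lceil\log(2\ell)\rceil,\qquad
  u=k(\ell-v-2)-1-\lceil3\log n\rceil,\\
  g=\lceil(n+1)/u\rceil,\qquad
  L=\lfloor n^2\rfloor,\qquad
  m=(g+1)\ell+v .
\end{gather*}
Since $u=k\ell-O(\log n)$, we have $g\leq n$ and
$m=n/k+O(\sqrt{n\log n})$. Lemma~\ref{lem:list} applies because
$2^{ug}\geq2B$ and $g\ell=O(n)$. Fix the maps $\phi_i$ it provides.

\emph{The code.}
Let $\zero\in R$ be the all-zero symbol and $\one\in R$ any other symbol. A
\emph{codeword} is a word $\one\zero^v\one\,\pi\in R^\ell$ in which $\pi$
does not contain $\zero^v$. A uniform $\pi$ contains $\zero^v$ with
probability at most $\ell2^{-v}\leq1/2$. So there are at least
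$2^{k(\ell-v-2)-1}\geq gL2^u$ codewords, and we can assign distinct
codewords to the triples in $\mathbb Z_g\times\bits^u\times[L]$. A
concatenation of codewords never contains $\zero^{v+1}$, and it contains
$\one\zero^v\one$ exactly at the starts of codewords.

\emph{The intended commands.}
For $i\geq0$, block $i$ consists of rounds $i\ell+1,\ldots,(i+1)\ell$. Let
$w_i$ be its input, let $\bar q_i=q_{i\ell}$, and let
$\eta_i=\phi_i(\bar q_i)$. For $i\geq g-1$, let $\Lambda_i$ be the list of
states that Lemma~\ref{lem:list} associates with $a=i\bmod g$, the words
$w_{i-g+1},\ldots,w_{i-1}$, and the hashes $\eta_{i-g+1},\ldots,\eta_i$.
Then $\bar q_i\in\Lambda_i$ and $|\Lambda_i|\leq L$. Let $\iota_i$ be the
rank of $\bar q_i$ in $\Lambda_i$, and put $\iota_i=1$ for $i<g-1$. During
block $i$, the commands are to spell the codeword of
\[
  (i\bmod g,\ \eta_i,\ \iota_i).
\]
This triple depends only on inputs that precede block $i$.

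\emph{The readouts.}
Suppose the first $t$ commands are the intended ones. We show that the
window $h_t$ determines both $q_t$ and the next intended command. This
defines $\rho$ and $\alpha$, and the theorem follows by induction on $t$.

The observations in the window begin with $\zero^{v+1}$ exactly when
$t<(g+1)\ell$. In that case the first nonzero observation marks round $1$,
and if there is none then $t=0$. The window thus reveals the whole input so
far, which determines both quantities.

Otherwise put $i=\lfloor t/\ell\rfloor$. The last $(g+1)\ell$ positions of
the window are actual rounds. They contain blocks $i-g,\ldots,i-1$ and the
elapsed part of block $i$. The pattern $\one\zero^v\one$ locates the block
boundaries, so we can read the triples of the $g$ complete blocks. With the
stored inputs, they determine $\Lambda_{i-1}$ and $\iota_{i-1}$, and hence
$\bar q_{i-1}$. Applying the later inputs gives $\bar q_i$ and $q_t$. We
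then know $\eta_i$, hence $\Lambda_i$, and hence $\iota_i$. This determines
the codeword of block $i$, whose symbol number $t-i\ell+1$ is the next
command.
\end{proof}

\begin{remark}[Internalizing a tool]
\citet{zubic2026tool} show that a general finite-state controller can absorb
a tool with $M$ states using $\log M+O(1)$ additional bits. One-layer affine
controllers cannot do this for tools called during the input. By
Proposition~\ref{prop:none} and Theorem~\ref{thm:echo}, removing a one-state
tool can raise the memory from $O(\log B)$ to $B-1$. An exponential saving
therefore needs no external memory.
\end{remark}

\begin{remark}[Local testability]
In this construction, $y_t$ is determined by the preceding $m$ pairs
$(x_i,y_i)$, and $q_t$ by the last $m$ pairs. For any set of accepting
states, the transcripts of accepted words thus form a strictly locally
testable language of width $m+1=(1/k+o(1))\log B$. This is the improvement
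over \citet{crespi2011} stated in Section~\ref{sec:related}.
\end{remark}

\section{No causal tool does better}\label{sec:lower}

\begin{theorem}[Lower bound for all tools]\label{thm:lower}
There is a constant $C=C(s,k)$ such that all but an $O(1/n)$ fraction of
$B$-state permutation automata have the following property. If an affine
controller has recurrent memory
\[
  b=\Bigl(1+\frac sk\Bigr)n-\lambda
  \qquad\text{with }\lambda\geq C\log n,
\]
then for every causal tool and every $t\geq2n$, uniformly random input gives
\[
  \Pr[\rho(h_t)=q_t]\leq2^{-\lambda/C}.
\]
In particular, tracking these automata requires $(1+s/k)n-O(\log n)$ bits.
\end{theorem}

\paragraph{Intuition for the lower bound.}
Consider $m$ rounds, with $m$ slightly below $n/k$. Once the starting hidden
state and the input word $w$ are fixed, the tool can steer the controller to
at most $2^{km}\ll B$ hidden states. One of them must be labelled $f(q,w)$
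by the readout. There are $B\sigma^m$ pairs $(q,w)$. If there are far fewer
hidden states, then each label must answer many pairs at once. Since the
recurrence has a short description, these coincidences would compress a
random automaton. A direct count does not work, because the $B\sigma^m$
answers are determined by only $O(B\log B)$ bits. We must select paths that
each use a new transition.

\subsection{Typical automata}

Put $\gamma=\lfloor n/(4s)\rfloor$. A state is \emph{free} if distinct words
of length $\gamma$ lead from it to distinct states. By appending a common
suffix, the same then holds for each smaller length. The \emph{path} of a
pair $(q,w)$ is the sequence of $|w|+1$ states visited when $w$ is read from
$q$, at positions $0,\ldots,|w|$. The pair is \emph{regular} if these states
are distinct and free.

\begin{definition}[Typical automaton]
A permutation automaton is \emph{typical} if:
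\begin{enumerate}[label=(T\arabic*),leftmargin=3em]
\item for each $m\leq n$, at most a $B^{-1/4}$ fraction of the pairs in
$[B]\times\Sigma^m$ are not regular;
\item for each $t\geq n$, the law $\nu_t$ of $q_t$ under uniform input
satisfies $\sum_q\nu_t(q)^2\leq n^3/B$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:typical}
A random permutation automaton is typical with probability $1-O(1/n)$.
\end{lemma}

\begin{proof}
For distinct pairs $(q,w)$ and $(q',w')$ with $|w|,|w'|\leq\lceil n\rceil$,
we have
\begin{equation}\label{eq:collision}
  \Pr[f(q,w)=f(q',w')]=O(n^2/B).
\end{equation}
To see this, reveal the transitions along the two paths one at a time. Each
of the $O(n)$ revealed values equals $q$, $q'$ or an earlier value with
probability $O(n/B)$. If none does, the revealed transitions form a forest
rooted at $\{q,q'\}$, and the endpoints differ.

By \eqref{eq:collision}, a fixed state fails to be free with probability
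$O(\sigma^{2\gamma}n^2/B)=O(n^2/\sqrt B)$. Likewise, a fixed pair with
$|w|=\lceil n\rceil$ repeats a state with probability $O(n^4/B)$. In any
permutation automaton, each state on the path of a uniform pair is uniform.
So the expected fraction of irregular pairs of length $\lceil n\rceil$ is
$O(n^3/\sqrt B)$. By Markov's inequality it exceeds $B^{-1/4}$ with
probability $O(n^3B^{-1/4})$. Extensions of irregular pairs are irregular,
so this bounds the probability that (T1) fails.

For $t=\lceil n\rceil$, \eqref{eq:collision} gives
$\mathbb E\sum_q\nu_t(q)^2\leq\sigma^{-t}+O(n^2/B)=O(n^2/B)$. Hence (T2)
holds at this $t$ with probability $1-O(1/n)$. It then holds at all later
times, because $\nu_{t+1}$ is an average of permuted copies of $\nu_t$.
\end{proof}

\subsection{Candidate schemes}

The next definition keeps only one feature of a tool: it chooses among few
candidates. Put $C_0=5s+14$.

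\begin{definition}[Scheme]\label{def:scheme}
Let $n^4\leq\Delta\leq B^{1/C_0}$, and let $m$ be an integer with
$3\log\Delta\leq m\leq n$. An \emph{$(m,\Delta)$-scheme} is a nonempty set
$S$ with subsets $T(z,w)\subseteq S$, for $z\in S$ and $w\in\Sigma^m$, such
that
\[
  |S|\leq B\sigma^m/\Delta^{C_0}
  \qquad\text{and}\qquad
  |T(z,w)|\leq B/\Delta^2 .
\]
Given $f$ and a labelling $\rho:S\to[B]$, a state $q$ is \emph{served} if
there is a $z\in S$ such that $f(q,w)\in\rho(T(z,w))$ for at least
$\sigma^m/\Delta$ words $w$. The scheme \emph{fits} $f$ if some labelling
serves at least $B/\Delta$ states.
\end{definition}

\begin{proposition}[Small schemes rarely fit]\label{prop:core}
For every fixed $(m,\Delta)$-scheme and a random permutation automaton $f$,
\[
  \Pr[\,f\text{ is typical and the scheme fits }f\,]\leq2^{-nB/\Delta^8}.
\]
\end{proposition}

The proof is in Appendix~\ref{app:core}.

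\subsection{From schemes to controllers}

For use in Section~\ref{sec:exchange}, we let the readout see a side value
in $[M]$. A \emph{causal run} of a recurrence is an initial state together
with rules that determine $y_t\in R$ and $\mu_t\in[M]$ from
$x_1,\ldots,x_t$. A controller and a causal tool produce such a run. Put
$C_1=(1+s)(C_0+4k)$.

\begin{lemma}[One recurrence]\label{lem:one}
Fix a recurrence $(H,\Phi)$, an integer $M\geq1$, and $\Delta\geq n^4$ with
\begin{equation}\label{eq:small}
  \log|H|\leq\Bigl(1+\frac sk\Bigr)\log\frac BM-C_1\log\Delta .
\end{equation}
Then $\Delta\leq B^{1/C_0}$. Moreover, outside a set of permutation automata
of probability at most $2^{-nB/\Delta^8}$, every typical $f$ satisfies
\[
  \Pr[\rho(h_t,\mu_t)=q_t]\leq2\Delta^{-1/8}
\]
under uniform input, for all causal runs, all $\rho:H\times[M]\to[B]$, and
all $t\geq2n$.
\end{lemma}

\begin{proof}
Write $\delta=\log\Delta$ and $n'=\log(B/M)$, and set
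$m=\lfloor(n'-2\delta)/k\rfloor$. Since $\log|H|\geq0$, \eqref{eq:small}
gives $n\geq n'\geq(C_0+4k)\delta$. Hence $\Delta\leq B^{1/C_0}$ and
$3\delta\leq m\leq n$.

Let $S=H\times[M]$. Let $T((h,\mu),w)$ consist of all $(h',\mu')$ such that
some sequence of $m$ observations takes $h$ to $h'$ on input $w$. This set
has size at most $2^{km}M\leq B/\Delta^2$. Also
$sm\geq(s/k)n'-3s\delta$ and $C_1\geq C_0+3s$, so
\[
  \log|S|\leq n+(s/k)n'-C_1\delta\leq n+sm-C_0\delta .
\]
Thus $(S,T)$ is an $(m,\Delta)$-scheme. By Proposition~\ref{prop:core}, it
suffices to consider a typical $f$ that the scheme does not fit.

Fix a causal run, a labelling $\rho$, and $t\geq2n$. Condition on the first
$t-m$ input symbols. By causality, they determine $q=q_{t-m}$ and
$z=(h_{t-m},\mu_{t-m})$. The remaining input $w\in\Sigma^m$ is uniform, and
$(h_t,\mu_t)\in T(z,w)$. If $q$ is not served, the conditional probability
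of a correct output is therefore less than $1/\Delta$. Fewer than $B/\Delta$
states are served, and $t-m\geq n$. By (T2) and Cauchy--Schwarz, $q$ is
served with probability at most $\sqrt{n^3/\Delta}\leq\Delta^{-1/8}$.
Adding the two bounds proves the lemma.
\end{proof}

\begin{lemma}[Counting affine recurrences]\label{lem:count}
There are $2^{O(b^2)}$ affine recurrences with at most $b$ bits of memory.
\end{lemma}

\begin{proof}
There are at most $2^b$ choices of $(p_1,\ldots,p_d)$. Given $H$, the map
$\Phi_{x,y}$ is determined by
\[
  P=\{(h,h')\in H^2:h'=A_{x,y}h+\beta_{x,y}\}.
\]
This is the intersection of $H^2$ with an affine subspace of dimension
$d\leq b$. So $P$ equals the intersection of $H^2$ with the affine hull of
at most $b+1$ points of $P$. This leaves at most $(4^b+1)^{b+1}$
possibilities for each of the $2^{s+k}$ maps.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
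Take $C=9C_1$. For each admissible $b$ and each affine recurrence with $b$
bits, apply Lemma~\ref{lem:one} with $M=1$ and
$\Delta=2^{\lambda/C_1}\geq n^9$. Since $\Delta^8\leq\sqrt B$, each
application excludes a set of probability at most $2^{-\sqrt B}$. By
Lemma~\ref{lem:count} there are $2^{O(n^2)}$ applications. Together with
Lemma~\ref{lem:typical}, this excludes an $O(1/n)$ fraction of automata. For
all others, the accuracy is at most
$2\Delta^{-1/8}\leq\Delta^{-1/9}=2^{-\lambda/C}$.
\end{proof}

Affinity was used only to count recurrences.

\begin{corollary}[Other architectures]\label{cor:any}
Fix any family of at most $2^{B/n^{32}}$ recurrences. For all but an
$O(1/n)$ fraction of permutation automata $f$, a controller that uses a
recurrence from the family and tracks $f$ with some causal tool has
\[
  \log|H|>(1+s/k)n-4C_1\log n .
\]
\end{corollary}

\begin{proof}
Apply Lemma~\ref{lem:one}, with $M=1$ and $\Delta=n^4$, to each recurrence
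in the family that violates the inequality. The excluded sets have total
probability at most $2^{-(n-1)B/n^{32}}$. On every other typical automaton,
these recurrences have accuracy at most $2/\sqrt n<1$.
\end{proof}

The corollary applies, for example, to gated nonlinear networks and to
multilayer SSMs with rounding, provided the update rule is specified by at
most $B/n^{32}$ bits. This limit is optimal up to a polylogarithmic factor.
With $O(Bn)$ bits the recurrence can be $f$ itself, and then $|H|=B$.

\section{Resource accounting: tool memory against recurrent memory}
\label{sec:exchange}

Theorem~\ref{thm:lower} says that memory in the tool does not help to report
the state in every round. It does help if only a final verdict is required,
since a large enough tool can run the automaton itself.

A controller and an $M$-state tool \emph{recognize} a language if membership
of $x_1\cdots x_t$ is a fixed function of $(h_t,\mu_t)$. Any system that
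reaches its verdict by further interaction after the input ends has this
property. Conversely, one further call suffices: the controller sends $h_t$,
and the tool returns the verdict. Let $b(B,M)$ be the least $b$ such that
every language accepted by a $B$-state automaton is recognized by an affine
controller with at most $b$ bits and some $M$-state tool.

\begin{theorem}[Exchange rate]\label{thm:exchange}
Uniformly for $1\leq M\leq B$,
\[
  -O(\log n)\;\leq\;b(B,M)-\Bigl(1+\frac sk\Bigr)\log\frac BM
  \;\leq\;O\bigl(\sqrt{n\log n}\bigr).
\]
For $M\geq n^3$, the right side can be replaced by $O(\log n)$.
\end{theorem}

\begin{proof}
\emph{Lower bound.}
Apply Lemma~\ref{lem:one} with $\Delta=n^4$ to every affine recurrence with
at most $(1+s/k)\log(B/M)-4C_1\log n$ bits. By Lemmas~\ref{lem:typical}
and~\ref{lem:count}, there is a permutation automaton $f$ such that $q_t$ is
not a function of $(h_t,\mu_t)$ in any causal run of any of these
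recurrences.

Consider the language $\{w:f(q_0,w)=q_0\}$. Every permutation has finite
order, so from each reachable state $q$ some word leads back to $q_0$. By
injectivity, that word leads to $q_0$ from no other state. Two inputs that
reach different states of $f$ are therefore distinguished by a continuation.
In a system that recognizes the language, they must reach different pairs
$(h,\mu)$. So $q_t$ is a function of $(h_t,\mu_t)$, and the system cannot
use any of the recurrences above.

\emph{Upper bound.}
For $M<n^3$, use Theorem~\ref{thm:echo}. For $M\geq n^3$, set
\[
  L=\lfloor M/(3n)\rfloor,
  \qquad
  g=\lceil\log(2eB/L)/k\rceil .
\]
Then $L\geq n^2/4$ and $1\leq g\leq n$, so Lemma~\ref{lem:list} applies with
$\ell=1$ and $u=k$. The controller is a window of length $g$, and its
command is the whole pair $(h_{t-1},x_t)$. The tool returns
$y_t=\phi_t(q_t)$. For $t<g$, it stores $t$. For $t\geq g$, it stores
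$t\bmod g$ and the rank of $q_t$ in the list defined by $a=t\bmod g$, the
inputs $x_{t-g+2},\ldots,x_t$, and the hashes $y_{t-g+1},\ldots,y_t$. This
takes at most $g+gL\leq M$ states.

In both cases $(h_t,\mu_t)$ determines $q_t$. By induction, the tool can
therefore compute $q_{t-1}$, $q_t$, $y_t$ and $\mu_t$ from its previous
state and the command. The system recognizes the language for any set of
accepting states. Its recurrent memory is
$(s+k)g=(1+s/k)\log(B/M)+O(\log n)$.
\end{proof}

\section{Discussion and Conclusion}

For real-time tracking, the width of the observations determines how much
recurrent memory a tool can save. An echo lowers the worst-case cost from
$B-1$ to $(1+s/k+o(1))\log B$ bits. A tape, an interpreter, or any other
causal tool with the same observation width saves at most $o(\log B)$ more.
The recurrence that attains the bound is a shift register, so selectivity
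does not improve the leading term either.

Several questions remain. For tracking, we have not determined the
second-order term, which lies between $-O(\log\log B)$ and
$O(\sqrt{\log B\log\log B})$. Corollary~\ref{cor:any} does not cover
multilayer systems with unrestricted lookup tables between layers, since
those tables can hold the automaton. Theorem~\ref{thm:exchange} uses long
commands, and its exchange rate may change if commands are also charged.
Finally, the construction uses readout tables of size polynomial in $B$, and
we make no claim that such readouts can be learned efficiently.

\begin{thebibliography}{99}

\bibitem[Brzozowski(1967)]{brzozowski1967}
J.~A. Brzozowski.
On single-loop realizations of sequential machines.
\emph{Information and Control}, 10, 1967.

\bibitem[Chiang(2026)]{chiang2026}
P.-H. Chiang.
Bringing back state to state-space models.
arXiv:2612.41031.

\bibitem[Crespi Reghizzi and San Pietro(2011)]{crespi2011}
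S.~Crespi Reghizzi and P.~San Pietro.
From regular to strictly locally testable languages.
arXiv:1108.3626, 2011.

\bibitem[Friedman(1966)]{friedman1966}
A.~D. Friedman.
Feedback in synchronous sequential switching circuits.
\emph{IEEE Transactions on Electronic Computers}, EC-15, 1966.

\bibitem[Gilbert(1960)]{gilbert1960}
E.~N. Gilbert.
Synchronization of binary messages.
\emph{IRE Transactions on Information Theory}, 6, 1960.

\bibitem[Malach et~al.(2025)]{malach2025}
E.~Malach et~al.
To infinity and beyond: Tool-use unlocks length generalization in state
space models.
arXiv:2510.14826, 2025.

\bibitem[Merrill et~al.(2024)]{merrill2024}
W.~Merrill, J.~Petty, and A.~Sabharwal.
The illusion of state in state-space models.
In \emph{ICML}, 2024.

\bibitem[Panigrahy et~al.(2010)]{panigrahy2010}
R.~Panigrahy, K.~Talwar, and U.~Wieder.
Lower bounds on near neighbor search via metric expansion.
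In \emph{FOCS}, 2010.

\bibitem[Siegel(2004)]{siegel2004}
A.~Siegel.
On universal classes of extremely random constant-time hash functions.
\emph{SIAM Journal on Computing}, 33, 2004.

\bibitem[Slepian and Wolf(1973)]{slepian1973}
D.~Slepian and J.~K. Wolf.
Noiseless coding of correlated information sources.
\emph{IEEE Transactions on Information Theory}, 19, 1973.

\bibitem[Terzi\'c et~al.(2025)]{terzic2025}
A.~Terzi\'c et~al.
Structured sparse transition matrices to enable state tracking in
state-space models.
arXiv:2509.22284, 2025.

\bibitem[Zubi\'c et~al.(2026a)]{zubic2026tool}
N.~Zubi\'c, Q.~Li, Y.~Wang, and D.~Scaramuzza.
When does tool use increase the expressive power of finite-precision
recurrent models?
arXiv:2607.06155, 2026.

\bibitem[Zubi\'c et~al.(2026b)]{zubic2026multi}
N.~Zubi\'c, Q.~Li, Y.~Wang, and D.~Scaramuzza.
On the expressive power and limitations of multi-layer SSMs.
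\emph{Transactions on Machine Learning Research}, 2026. arXiv:2604.14501.

\end{thebibliography}

\appendix

\section{Small schemes rarely fit a random automaton}\label{app:core}

We prove Proposition~\ref{prop:core} by a weighted first-moment argument. A
\emph{certificate} will be a list of paths with prescribed endpoints, each
using a new transition. A fixed certificate is very unlikely to be correct.
If the scheme fits, however, many certificates are correct.

Fix an $(m,\Delta)$-scheme $(S,T)$. Let $j$ be the least integer with
$\sigma^j\geq\Delta^2$, and put
\[
  u=\lfloor B/\Delta^8\rfloor,\qquad
  N=\lceil(s+2)n\rceil,\qquad
  J=2u .
\]
Recall that $n^4\leq\Delta\leq B^{1/C_0}$, where $C_0=5s+14\geq19$, and that
$3\log\Delta\leq m\leq n$. For large $B$ these give
\begin{equation}\label{eq:params}
\begin{gathered}
  \sigma^j\leq\Delta^3,\qquad
  1\leq j\leq\min\{m,\gamma\},\qquad
  \lceil m/\gamma\rceil\leq5s,\qquad
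  u\geq B/(2\Delta^8),\\
  8N(m+1)^2\leq\Delta,\qquad
  NJm\leq B/2,\qquad
  B|S|\leq2^N .
\end{gathered}
\end{equation}

\subsection{A small set of starting states}

A \emph{seed} is a set $U\subseteq[B]$ of size $u$ with an element
$z_q\in S$ for each $q\in U$. There are at most $(B|S|)^u\leq2^{Nu}$ seeds.
The \emph{queries} of a seed are the $I=u\sigma^m$ pairs in
$U\times\Sigma^m$. A seed is \emph{good for $f$} if:
\begin{enumerate}[label=(G\arabic*),leftmargin=3em]
\item the map $(q,w)\mapsto f(q,w)$ is injective on $U\times\Sigma^j$;
\item for some $\rho:S\to[B]$, at least $I/(2\Delta)$ queries $(q,w)$ are
regular and satisfy $f(q,w)\in\rho(T(z_q,w))$.
\end{enumerate}

\begin{lemma}\label{lem:seed}
If $f$ is typical and the scheme fits $f$, then some seed is good for $f$.
\end{lemma}

\begin{proof}
Fix a labelling $\rho$ that serves at least $B/\Delta$ states, and a witness
$z_q$ for each served state $q$. By (T1), at most
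$2\Delta B^{3/4}\leq B/(2\Delta)$ states $q$ form an irregular pair with
more than $\sigma^m/(2\Delta)$ words of length $m$. Discard them. At least
$B/(2\Delta)$ served states remain. For each of them, at least
$\sigma^m/(2\Delta)$ words $w$ make $(q,w)$ regular and satisfy
$f(q,w)\in\rho(T(z_q,w))$. In particular, each remaining state is free.

Words act as permutations, so a set $f(q,\Sigma^j)$ meets $f(q',\Sigma^j)$
for at most $\sigma^{2j}\leq\Delta^6$ states $q'$, including $q$ itself. A
greedy choice gives at least $B/(2\Delta^7)\geq u$ remaining states for
which these sets are pairwise disjoint. Let $U$ consist of $u$ of them.
Then (G2) holds. Disjointness, freeness and $j\leq\gamma$ give (G1).
\end{proof}

\subsection{Certificates are unlikely}

Fix a seed. For $z\in S$, let
\[
  X_z=\{(q,w)\in U\times\Sigma^m:z\in T(z_q,w)\}.
\]
These sets do not depend on $f$, and
\begin{equation}\label{eq:sum}
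  \sum_{z\in S}|X_z|\leq IB/\Delta^2 .
\end{equation}

A \emph{batch} consists of an element $z\in S$, a target state $v\in[B]$,
and a sequence of $N$ queries from $X_z$. Its weight is $|X_z|^{-N}$. A
\emph{certificate} is a sequence of $J$ batches, and its weight is the
product of their weights. The total weight of all certificates is at most
\begin{equation}\label{eq:weight}
  (B|S|)^J\leq2^{NJ}.
\end{equation}
A certificate is \emph{valid for $f$} if the path of each of its $NJ$
queries
\begin{itemize}[leftmargin=2em]
\item repeats no state,
\item ends at the target of its batch, and
\item uses a transition that no earlier query of the certificate uses.
\end{itemize}

\begin{lemma}\label{lem:unlikely}
A fixed certificate is valid for a random permutation automaton with
probability at most $(2m/B)^{NJ}$.
\end{lemma}

\begin{proof}
Follow the queries in order, and reveal each value $f(p,a)$ when it is first
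needed. At most $NJm\leq B/2$ values are revealed in all. Given the past,
each new value is thus uniform on a set of at least $B/2$ states.

Call a reveal \emph{lucky} if the unread suffix of the current word leads
from the revealed value to the current target using only transitions
revealed strictly earlier. The suffix may be empty. For each letter, the
known transitions form a partial injection. So at most one value is lucky,
and the past determines it. A query makes at most $m$ reveals. Conditionally
on everything revealed before the query, it therefore has a lucky reveal
with probability at most $2m/B$.

If the certificate is valid, every query makes at least one reveal. Its last
reveal is lucky. Indeed, the rest of its path reaches the target with no
further reveal, and it cannot reuse the transition just revealed because it
repeats no state. Multiplying the conditional bounds proves the lemma.
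\end{proof}

\subsection{A good seed yields many certificates}

\begin{lemma}\label{lem:many}
If the seed is good for $f$, then the certificates valid for $f$ have total
weight at least $\bigl(\Delta/(16B)\bigr)^{NJ}$.
\end{lemma}

\begin{proof}
Take $\rho$ from (G2), and let $G$ be the set of queries counted there. The
\emph{tail} of a query is the part of its path at positions $j,\ldots,m$. We
build valid certificates one batch at a time. Suppose fewer than $J$ batches
have been chosen, and let $W$ be the set of states on their paths. Then
$|W|\leq2uN(m+1)$.

\emph{Avoiding earlier batches.}
Fix a state and a position $i$ with $j\leq i\leq m$. At most $\sigma^{m-j}$
queries visit that state at position $i$. Indeed, the last $m-j$ letters
determine the state at position $j$, because words act as permutations. That
state determines the rest of the query by (G1). By \eqref{eq:params}, the
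number of queries whose tails meet $W$ is thus at most
\[
  2uN(m+1)^2\sigma^{m-j}
  \leq\frac{2N(m+1)^2}{\Delta^2}\,I
  \leq\frac{I}{4\Delta}.
\]
Let $G'$ be the set of queries in $G$ whose tails avoid $W$. Then
$|G'|\geq I/(4\Delta)$.

\emph{Choosing the target.}
For $z\in S$, put $G_z=\{(q,w)\in G'\cap X_z:f(q,w)=\rho(z)\}$. These sets
cover $G'$. Some $z$ satisfies
\[
  |G_z|\geq\frac1{8\Delta}\Bigl(\frac{I}{|S|}+\frac{\Delta^2|X_z|}{B}\Bigr),
\]
since by \eqref{eq:sum} the right sides sum to at most $I/(4\Delta)$. We
also have $I/|S|\geq u\Delta^{C_0}/B\geq\Delta^{5s+6}/2$. Hence
\begin{equation}\label{eq:heavy}
  |G_z|\geq2\Delta^{5s+4}
  \qquad\text{and}\qquad
  |G_z|\geq\frac{\Delta|X_z|}{8B}.
\end{equation}
The new batch uses this $z$ and the target $v=\rho(z)$.

\emph{Choosing the queries.}
Suppose fewer than $N$ queries of the new batch have been chosen, and let
$V$ be the set of states on their paths. Then $|V|\leq N(m+1)\leq\Delta$.

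A regular query is determined by its first $j$ letters together with its
states at positions $j,j+\gamma,j+2\gamma,\ldots$ and $m$. The first of
these states determines the starting state, by inverting the first $j$
letters. Freeness determines the letters between consecutive listed
positions. By \eqref{eq:params} there are at most $5s+1$ listed positions.
So at most
\[
  \sigma^j|V|^{5s+1}\leq\Delta^{5s+4}
\]
regular queries have their whole tail inside $V$.

By \eqref{eq:heavy}, at least $|G_z|/2\geq\Delta|X_z|/(16B)$ queries in
$G_z$ have a tail state outside $V$. Such a state is also outside $W$. Since
$j\geq1$, the path has a transition that enters this state, and no earlier
query uses that transition. The path repeats no state and ends at $v$. Each
of these queries is therefore a valid next choice.

At each of the $NJ$ choices of a query there are thus at least
$\Delta|X_z|/(16B)$ options, and each option contributes a factor $1/|X_z|$
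to the weight. Different sequences of choices give different certificates.
Summing over them proves the lemma.
\end{proof}

\subsection{Completing the proof}

\begin{proof}[Proof of Proposition~\ref{prop:core}]
Fix a seed. By \eqref{eq:weight} and Lemma~\ref{lem:unlikely}, the expected
total weight of the valid certificates is at most $(4m/B)^{NJ}$.
Lemma~\ref{lem:many} and Markov's inequality give
\[
  \Pr[\text{the seed is good for }f]
  \leq\Bigl(\frac{64m}{\Delta}\Bigr)^{NJ}
  \leq2^{-NJ}=2^{-2Nu}.
\]
There are at most $2^{Nu}$ seeds. By Lemma~\ref{lem:seed}, the probability
that $f$ is typical and the scheme fits $f$ is at most $2^{-Nu}$. Since
$N\geq3n$ and $u\geq B/(2\Delta^8)$, this is at most $2^{-nB/\Delta^8}$.
\end{proof}

\end{document}
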